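# Boost rules and the parameterized approximability of rumor correction in social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rumor correction; Boost nodes; Approximation scheme; Parameterized complexity

**Abstract.** The *Boosting Rumor Correction Maximization* (BRCM) problem asks which $k$ users to boost so that the truth reaches as many adopters of a rumor as possible. Boosting a user raises the probability of each incoming edge from $p$ to $p'$, and the objective is not submodular. We ask how the rule $p'=\varphi(p)$ affects the difficulty of the problem. If $p'\le\beta p$ on every edge, we give a randomized algorithm that attains $1-\varepsilon$ times the optimal gain, up to an additive error $\tau$, in time $(\beta k/\varepsilon)^{O(k)}$ times a polynomial in the input length and $1/\tau$. We then classify the efficiently computable rules for which $\gamma=\lim_{p\to0}\ln\varphi(p)/\ln p$ exists. If $\gamma=1$, there is a fixed-parameter approximation scheme with this guarantee. If $\gamma<1$, no constant ratio is attainable in fixed-parameter time, unless Clique has a randomized fixed-parameter algorithm. For the rule $p'=1-(1-p)^2$ and fixed $\varepsilon$, the scheme takes polynomial time on $n$-node networks when $k=O(\log n/\log\log n)$. Under the randomized Satisfiability Hypothesis, no constant ratio is attainable in polynomial time for budgets up to $(\log n)^{1+\delta}$, for any fixed $\delta>0$.

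## 1. Introduction

A campaign against a rumor can help the truth to spread in two ways. It can recruit *seed nodes*, who adopt the truth at once, as in the *Influence Maximization* (IM) problem [2]. It can also prepare *boost nodes*, who become easier for their friends to convince [3]. Zhang, Yang and Du [1] used both to correct users who already believe a rumor. Their *Seed Selection* (SS) problem is submodular and has a $(1-1/e-\varepsilon)$-approximation. Their *Boosting Rumor Correction Maximization* (BRCM) problem is neither submodular nor supermodular, and the ratio of their algorithm depends on the data.

The model of [1] allows any boosted probability $p'\ge p$. The NP-hardness proof there uses $p=0$ and $p'=1$, whereas the experiments use $p'=1-(1-p)^2$. We call the latter the *doubling rule*, since it gives each neighbor two attempts. This difference suggests a question: which rules $p\mapsto p'$ make it possible to find a nearly optimal boost set?

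Even the doubling rule is far from submodular. Consider a path of $k$ edges, each of probability $p$, from a seed to an adopter of the rumor. One boost raises the correction probability by $p^k(1-p)$, while all $k$ boosts raise it by $p^k((2-p)^k-1)$. For small $p$, the joint gain is about $2^k/k$ times the sum of the individual gains. Nevertheless, we show that under this rule a small set of boosts interacts strongly with only a few other sets, whatever the network is.

Our results are as follows. The algorithms are randomized. They allow an additive error $\tau$ in the expected number of corrected nodes, at a cost polynomial in $1/\tau$. We write $n$ for the number of nodes and $N$ for the input length.

- If $p'\le\beta p$ on every edge, the gain from boosting can be approximated within $1-\varepsilon$ in time $(\beta k/\varepsilon)^{O(k)}\operatorname{poly}(N,1/\tau)$, on every directed graph (Theorem 3).
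- Let $\varphi$ be an efficiently computable rule with $\varphi(p)=p^{\gamma+o(1)}$ as $p\to0$. If $\gamma=1$, BRCM has a fixed-parameter approximation scheme. If $\gamma<1$, it has no fixed-parameter approximation of any constant ratio, unless Clique has a randomized fixed-parameter algorithm (Theorems 1 and 4).
- Under the doubling rule, every fixed ratio below one is attainable in polynomial time for $k=O(\log n/\log\log n)$. Assuming the randomized Satisfiability Hypothesis, no constant ratio is attainable in polynomial time for budgets up to $(\log n)^{1+\delta}$ (Theorem 2 and Corollary 1).

Section 2 discusses earlier work. Section 3 defines the problem and gives the hardness results, and Section 4 develops the approximation scheme. Section 5 classifies the rules and compares boosting with seeding. Section 6 concludes.

## 2. Background and related work

**Boosting.** Lin, Chen and Lui [3] introduced the $k$-boosting problem, which is the case of BRCM in which every node counts. They gave a fully polynomial approximation scheme on bidirected trees. On general graphs, both [3] and [1] use the sandwich strategy of Lu et al. [4] and obtain data-dependent ratios. Kuhnle et al. [5] treat a generalization, with guarantees that depend on how far the objective is from having diminishing returns. We know of no earlier fixed-parameter approximation scheme for boosting on general graphs. Our scheme also applies to the objective of [3].

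**Parameterized approximation.** Marx [6] gave a fixed-parameter approximation scheme for Partial Vertex Cover. For Max $k$-Coverage, the Parameterized Inapproximability Hypothesis (PIH) makes every fixed ratio above $1-1/e$ W[1]-hard [7,8]. Bazgan et al. [9] studied the parameterized approximability of influence with deterministic thresholds. Chen and Mossel [10] maximize influence with a constant budget in high-temperature Ising models of bounded degree, by splitting a solution into weakly interacting clusters. We also use clusters, but we assume neither bounded degree nor decay of correlations. Our reduction from Clique uses the ideas of complementary sets [11] and of creating a gap with an error-correcting code [12].

**Functions of random bits.** We express boosting as the control of a coalition of coins, a setting studied by Kahn, Kalai and Linial [13]. Two of our tools are standard: the level-$d$ inequality [14, Chapter 9], and the Goldreich–Levin search for large Fourier coefficients [15,16]. We prove the versions that we need. De, Mossel and Neeman [17] use Fourier methods to estimate the best correlation with a function of $k$ coordinates, within an additive error. Here the error must be small relative to the optimal gain, which may be only an inverse polynomial fraction of the range of the objective.

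## 3. Model and problem formulation

### 3.1. Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each edge $e_{uv}$ has rational probabilities $p_{uv}\le p'_{uv}$. We are given a seed set $T$ and a nonempty set $R$ of *infectious* nodes, which have adopted the rumor.

We use the live-edge form of the *Boosting Independent Cascade* model [1,3]. Given a boost set $B$, each edge $e_{uv}$ is independently live, with probability $p'_{uv}$ if $v\in B$ and $p_{uv}$ otherwise. A node is *active* if it can be reached from $T$ along live edges. Let $f(B)$ be the expected number of active nodes in $R$; it is written $f_R(T,B)$ in [1]. The function $f$ is monotone. The *gain* of $B$ is $\Delta(B)=f(B)-f(\emptyset)$.

**Definition 1.** A *boost rule* is a polynomial-time computable map $\varphi$ from the rationals in $(0,1]$ to themselves with $\varphi(p)\ge p$. A network *follows* $\varphi$ if $p_{uv}>0$ and $p'_{uv}=\varphi(p_{uv})$ on every edge. The *exponent* of $\varphi$ is
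$$\gamma=\lim_{p\to0}\frac{\ln\varphi(p)}{\ln p}\in[0,1],$$
when this limit exists.

### 3.2. Problem definition

Given a budget $1\le k\le n$, the BRCM problem asks for a set $B$ of $k$ nodes that maximizes $f(B)$, or equivalently $\Delta(B)$. Denote the optimal values by $f^*$ and $\Delta^*$.

**Definition 2.** A *$\rho$-approximation algorithm* receives an instance and a number $\tau\in(0,1]$. With probability at least $2/3$, it returns a set $B$ of $k$ nodes with
$$\Delta(B)\ge\rho\Delta^*-\tau. \tag{1}$$
It is *polynomial-time* if it runs in time $\operatorname{poly}(N,1/\tau)$. It is *fixed-parameter* if it runs in time $g(k)\operatorname{poly}(N,1/\tau)$ for some function $g$.

If $\Delta^*\ge1/\operatorname{poly}(N)$, the term $\tau$ can be absorbed at an arbitrarily small loss in the ratio. Inequality (1) implies $f(B)\ge\rho f^*-\tau$, and our constant-ratio lower bounds hold even for this weaker guarantee.

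The lower bounds use the following hypotheses on bounded-error randomized algorithms.

- **H1.** Clique, parameterized by the clique size, has no fixed-parameter algorithm. This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$.
- **H2.** There is no $\delta>0$ for which 3SAT on formulas of size $s$ can be solved in time $2^{O(s^{1-\delta})}$. This is the randomized Satisfiability Hypothesis; see [19].

### 3.3. Hardness

We first create a small gap in one network, and then amplify it by joining copies in series.

**Definition 3.** A *stage* is an acyclic network with an *entry* node of in-degree zero and a nonempty set $U$ of *terminals*. Let $\operatorname{cov}(B)$ be the expected fraction of active terminals when the entry is the only seed and $B$ is boosted. Fix an integer $\ell\ge1$ and rationals $a\in[1/2,1]$ and $\xi\in(0,1]$. The stage is *good* if $\operatorname{cov}(B)\ge a$ for some $B$ with $|B|\le\ell$. It is *bad* if there is $b\ge0$ such that
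$$\operatorname{cov}(B)\le a-\xi+b(|B|-\ell)\quad\text{for every }B. \tag{2}$$

**Lemma 1.** *Fix a rule $\varphi$ and a constant $\rho\in(0,1]$. Given $\ell,a,\xi$ and a stage that follows $\varphi$, put $\lambda=\lceil(2/\xi)\ln(4/\rho)\rceil$ and $k=\lambda\ell$. Put $\Gamma=2$ for the doubling rule and $\Gamma=2^k$ otherwise. In time polynomial in the size of the given data, $k$ and $\Gamma$, one can construct a number $z\ge(\xi/22)^\lambda$ and an acyclic instance that follows $\varphi$, with budget $k$ and $|T|=|R|=1$, such that*

- *$f^*\ge4z/\rho$ if the stage is good;*
- *$f^*\le z$ if the stage is bad.*

**Proof.** Let $D=\lceil8k\Gamma/\xi\rceil$. Choose $q=2^{-j}$ so that $\mu=D|U|q$ lies in $(\xi/4,\xi/2]$. Add an *exit* node and join each terminal to it by $D$ new paths, all internally disjoint. For the doubling rule, a path consists of one edge of probability $q$ followed by one edge of probability 1. For any other rule, it consists of $j$ edges of probability $1/2$ followed by one edge of probability 1.

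Boosting the exit has no effect. A path without a boosted internal node is live with probability $q$. With at most $k$ boosts, at most $k$ paths have a boosted internal node, and each of these is live with probability at most $\Gamma q$.

Let $s(B)$ be the probability that the entry reaches the exit. For $|B|\le k$, a union bound over the paths gives
$$s(B)\le\mu\operatorname{cov}(B)+k\Gamma q\le\mu\bigl(\operatorname{cov}(B)+\xi/8\bigr). \tag{3}$$
If a fraction $c$ of the terminals is active, the exit is reached with probability at least $1-e^{-c\mu}\ge c\mu(1-\mu/2)$. Hence
$$s(B)\ge\mu(1-\xi/4)\operatorname{cov}(B). \tag{4}$$

Take $\lambda$ copies and identify the exit of each copy with the entry of the next. The first entry is the seed and the last exit is the infectious node. The copies have disjoint edge sets, so $f(B)=\prod_i s(B_i)$, where $B_i$ is the part of $B$ in copy $i$, excluding its entry. Put
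$$y=\bigl(\mu a(1-\xi/4)\bigr)^\lambda,\qquad z=(1-\xi/2)^\lambda y.$$
Then $z\ge(3\xi/64)^\lambda\ge(\xi/22)^\lambda$ and $y\ge4z/\rho$.

If the stage is good, (4) gives $f^*\ge y$. If it is bad, then (2), (3) and $\sum_i|B_i|\le\lambda\ell$ show that the average of the numbers $s(B_i)$ is at most
$$\mu(a-7\xi/8)\le\mu a(1-\xi/4)(1-\xi/2).$$
The inequality of arithmetic and geometric means gives $f^*\le z$. □

Thus a $\rho$-approximation algorithm distinguishes good stages from bad ones. Run it with $\tau=z$. If it succeeds, the value of its output is at least $3z$ in the good case, while every output has value at most $z$ in the bad case. These cases can be told apart by $O(z^{-2})$ simulations.

**Theorem 1.** *Assume H1, and let $\varphi$ be a boost rule with exponent $\gamma<1$. For every constant $\rho>0$, BRCM on networks that follow $\varphi$ has no fixed-parameter $\rho$-approximation algorithm. This holds even for acyclic networks with $|T|=|R|=1$.*

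**Proof.** We reduce from Multicolored Clique, to which Clique has a parameterized reduction [18]. We are given a properly colored graph $H$ with $h\ge3$ colors and at least one edge, and we seek a clique with one vertex of each color. Put $\ell=\binom h2$.

*A set system.* Identify the vertices of $H$ with distinct vectors in $\mathbb F_2^r$, where $L=2^r\le2|V(H)|$. For each color $i$, arrange the color pairs $I$ that contain $i$ in a cycle, and let $\pi_i(I)$ be the successor of $I$. Let
$$U=\{(i,I,t,c): i\in I,\ t\in\mathbb F_2^r,\ c\in\mathbb F_2\},$$
so that $|U|=4\ell L$. If an edge $e$ has color pair $I$ and endpoints $e_i$ for $i\in I$, define
$$S_e=\bigl\{(i,I,t,\langle e_i,t\rangle),\ (i,\pi_i(I),t,1+\langle e_i,t\rangle)\ :\ i\in I,\ t\in\mathbb F_2^r\bigr\}.$$
Each set has $4L=|U|/\ell$ elements. The sets of the edges of a multicolored clique partition $U$.

Suppose that there is no such clique, and take any $\ell$ edges. We claim that two of their sets share at least $L/2$ elements. If two edges have the same color pair, this holds because two linear forms agree on at least half of $\mathbb F_2^r$. Otherwise there is one edge for each pair. Since these edges do not form a clique, the edges for some $I$ and $\pi_i(I)$ have different endpoints $u,u'$ of color $i$. The equation $1+\langle u,t\rangle=\langle u',t\rangle$ has $L/2$ solutions, which proves the claim.

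In this case any $\ell$ sets cover at most a fraction $1-1/(8\ell)$ of $U$. Also, $j$ sets cover at most a fraction $\min\{1,j/\ell\}$. Hence, for every $j\ge0$, the fraction covered by $j$ sets is at most
$$1-\frac1{8\ell}+\frac{j-\ell}{2\ell}. \tag{5}$$

*The stage.* Fix a positive integer $\nu$ with $\gamma<1-2/\nu$. There is a constant $Q_0$ such that $\varphi(Q^{-\nu})\ge Q^{2-\nu}$ for all integers $Q\ge Q_0$. Take $Q=\max\{\lceil Q_0\rceil,32\ell|E(H)|\}$.

Join the entry to $Q^{\nu-1}$ relay nodes with probability 1. For each edge $e$ of $H$, create a switch node and join every relay to it with probability $Q^{-\nu}$. Join this switch to the terminals in $S_e$ with probability 1. Only boosts on switches have an effect.

A boosted switch stays inactive with probability at most $e^{-Q}\le1/(32\ell)$. The probability that some unboosted switch is active is at most $|E(H)|/Q\le1/(32\ell)$. Put $a=1-1/(32\ell)$ and $\xi=1/(16\ell)$. If the clique exists, the stage is good. Otherwise (5) shows that it is bad, with $b=1/(2\ell)$.

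The stage has polynomial size. In Lemma 1, the quantities $k$, $\Gamma$ and $1/z$ are bounded by functions of $h$. A fixed-parameter $\rho$-approximation algorithm would therefore contradict H1. □

The doubling rule has exponent 1, so Theorem 1 does not apply to it. The next theorem describes its limits.

**Theorem 2.** *Consider BRCM on acyclic networks that follow the doubling rule.*

*(a) Assume H2. For all constants $\rho,\delta>0$, there is no polynomial-time $\rho$-approximation algorithm for the instances with $k\le(\log_2n)^{1+\delta}$ and $|T|=|R|=1$.*

*(b) Assume H1. There is no $(1-\varepsilon)$-approximation scheme with running time $g(k)\operatorname{poly}(N,1/\varepsilon,1/\tau)$.*

**Proof.** Both parts are reductions from Independent Set. They are given in Appendix A. □

## 4. Approximation algorithm

Throughout this section, $\beta\ge2$ is an integer such that $p'_{uv}\le\beta p_{uv}$ on every edge. The network need not follow a single rule. We normalize the objective by writing
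$$F(B)=f(B)/|R|,\qquad F(P\mid A)=F(A\cup P)-F(A).$$
Given $\varepsilon,\tau\in(0,1]$, put
$$\eta=\frac{\varepsilon}{2k},\qquad \sigma=\frac{\tau}{7k|R|},\qquad \Lambda=\ln\frac1\sigma>1,\qquad M=\frac{120\beta^2k^2\Lambda}{\eta^2}. \tag{6}$$

### 4.1. Represent a boost by a coin

We show that an unboosted node can be treated as if it were boosted with probability $1/\beta$ and suitably weakened otherwise.

Suppose that each node $v$ has a random family $\mathcal U_v$ of subsets of $V$, closed under taking supersets, and that these families are independent. Let $C$ be the smallest superset of $T$ such that $C\in\mathcal U_v$ implies $v\in C$. The following lemma is a form of the equivalence between cascade and threshold models in [2].

**Lemma 2.** *The distribution of $C$ depends only on the numbers $\Pr[W\in\mathcal U_v]$ for $v\in V$ and $W\subseteq V$.*

**Proof.** The families of the nodes in $T$ are irrelevant. Fix $v\notin T$ and condition on all the other families. Let $C^-$ and $C^+$ be the smallest supersets of $T$ and of $T\cup\{v\}$, respectively, that satisfy the conditions of the nodes other than $v$. Then $C=C^+$ if $C^-\in\mathcal U_v$, and $C=C^-$ otherwise. We may therefore replace $\mathcal U_v$ by any independent family of this kind with the same membership probabilities. Doing this for one node at a time proves the lemma. □

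Let $x\in\{0,1\}^V$ have independent coordinates with $\Pr[x_v=1]=1/\beta$. Write $x^B$ for the vector obtained by setting the coordinates in $B$ to 1.

**Lemma 3.** *There is a monotone function $h:\{0,1\}^V\to[0,1]$ such that $F(B)=\mathbb E[h(x^B)]$ for every $B$. For any given $x$, a random variable in $[0,1]$ with mean $h(x)$ can be sampled in polynomial time.*

**Proof.** Give absent edges probability zero, and define
$$a_v(W)=1-\prod_{u\in W}(1-p_{uv}),\qquad a_v^1(W)=1-\prod_{u\in W}(1-p'_{uv}),\qquad a_v^0=\frac{\beta a_v-a_v^1}{\beta-1}.$$
Adding a node $u$ to $W$ changes $(\beta-1)a_v^0(W)$ by
$$\beta p_{uv}\prod_{w\in W}(1-p_{wv})-p'_{uv}\prod_{w\in W}(1-p'_{wv})\ge0.$$
Thus $a_v^0$ is monotone. Since $a_v^0(\emptyset)=0$ and $a_v\le a_v^1$, we have $0\le a_v^0\le a_v\le a_v^1\le1$.

Draw independent uniform thresholds $\theta_v\in(0,1]$ and put $\mathcal U_v=\{W:\theta_v\le a_v^{x_v}(W)\}$. Let $h(x)$ be the expectation of $|C\cap R|/|R|$ over the thresholds. It is monotone because $a_v^0\le a_v^1$. A sample is obtained by computing $C$.

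Now use the random vector $x^B$. The probability that $W\in\mathcal U_v$ is $a_v^1(W)$ for $v\in B$. For $v\notin B$ it is
$$\tfrac1\beta a_v^1(W)+\bigl(1-\tfrac1\beta\bigr)a_v^0(W)=a_v(W).$$
The same probabilities arise in the live-edge model, where $W\in\mathcal U_v$ means that a live edge goes from $W$ to $v$. Lemma 2 completes the proof. □

As usual, we describe the sampling as exact. Polynomially many random bits per sample make the resulting error negligible.

### 4.2. Bound the interactions

Let $Z_v=\beta x_v-1$ and $Z_S=\prod_{v\in S}Z_v$. The variables $Z_v$ are independent, with mean zero, variance $\beta-1$ and absolute value at most $\beta$.

Fix sets $A,P\subseteq V$, and define
$$Y(x)=h(x^{A\cup P})-h(x^A),\qquad c(S)=\mathbb E[YZ_S].$$
By monotonicity, $0\le Y\le1$. Moreover, $c(\emptyset)=F(P\mid A)$, and $c(S)=0$ whenever $S$ meets $A$.

Multiplying by $\prod_{v\in D}\beta x_v=\prod_{v\in D}(1+Z_v)$ inside an expectation amounts to conditioning on $x_v=1$ for all $v\in D$. Hence, for every set $D$, including sets that meet $P$,
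$$F(P\mid A\cup D)=\mathbb E[Y(x^D)]=\sum_{S\subseteq D}c(S). \tag{7}$$
The coefficients $c(S)$ therefore describe how other boosts change the gain of $P$. The next lemma bounds them in terms of that gain.

**Lemma 4.** *If $w\ge\max\{F(P\mid A),\sigma\}$, then for every $d\ge1$,*
$$\sum_{|S|=d}c(S)^2\le e^2w^2(\beta^2\Lambda)^d.$$

**Proof.** We use the hypercontractive inequality [14, Theorem 9.21]. It states that a polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\|Q\|_r\le(r-1)^{d/2}\|Q\|_2$ for all real $r\ge2$.

Put $r=\Lambda+1$, $K=\sum_{|S|=d}c(S)^2$ and $Q(s)=\sum_{|S|=d}c(S)\prod_{v\in S}s_v$. Given $x$, choose independent signs $s_v$ with means $Z_v/\beta$. Unconditionally, these signs are independent and uniform. Also, $Q(Z)=\beta^d\,\mathbb E[Q(s)\mid x]$. Jensen's inequality and hypercontractivity give
$$\|Q(Z)\|_r\le\beta^d\Lambda^{d/2}\sqrt K.$$
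Since $0\le Y\le1$, $\mathbb EY\le w$ and $w\ge e^{-\Lambda}$, we have $\|Y\|_{r/(r-1)}\le w^{1-1/r}\le ew$. By Hölder's inequality,
$$K=\mathbb E[YQ(Z)]\le ew\,\beta^d\Lambda^{d/2}\sqrt K,$$
which proves the lemma. □

### 4.3. Estimation

**Lemma 5.** *There is a randomized procedure that receives $A$, $P$ and $\psi\in(0,1/2)$, and returns a number $\widehat F(P\mid A)$ and a list $\mathcal L(A,P)$ of nonempty subsets of $V\setminus A$ of size at most $k$. It runs in time $(\beta k/\varepsilon)^{O(k)}\operatorname{poly}(N,1/\tau)\log(1/\psi)$. With probability at least $1-\psi$, the following hold.*

1. *$|\widehat F(P\mid A)-F(P\mid A)|\le\sigma$.*
2. *For each $d$, the list has at most $M^d$ members of size $d$.*
3. *If $|D|\le k$ and no member of the list is a subset of $D$, then*
$$|F(P\mid A\cup D)-F(P\mid A)|\le\eta\bigl(F(P\mid A)+3\sigma\bigr).$$

**Proof.** Obtain $\widehat F(P\mid A)$ by sampling, so that property 1 fails with probability at most $\psi/2$. Put $w=\widehat F(P\mid A)+2\sigma$. When property 1 holds,
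$$F(P\mid A)+\sigma\le w\le F(P\mid A)+3\sigma.$$

Set $t_d=\eta w(2k)^{-d}$. Appendix B shows how to compute, within the stated time and with failure probability at most $\psi/2$, a list with two properties. It contains every $S$ with $1\le|S|\le k$ and $|c(S)|\ge t_{|S|}$, and each of its members satisfies $|c(S)|\ge t_{|S|}/2$.

By Lemma 4, the number of members of size $d$ is at most
$$\frac{e^2w^2(\beta^2\Lambda)^d}{(t_d/2)^2}=\frac{4e^2}{\eta^2}(4k^2\beta^2\Lambda)^d\le M^d.$$
If no member is a subset of $D$, then (7) bounds the difference in property 3 by
$$\sum_{d=1}^k\binom kd t_d\le\eta w\sum_{d\ge1}2^{-d}=\eta w. \qquad\square$$

### 4.4. Approximation scheme

Let $A$ be the set of boosts chosen so far, with $|A|<k$. The *clusters* of $A$ are generated by Algorithm 1. A cluster starts from an arbitrary node and grows by adding listed sets.

**Algorithm 1** Generate the clusters.

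```
Input: A
C ← { {v} : v ∈ V \ A }
while some P ∈ C is unprocessed do
    Compute F̂(P | A) and L(A,P) by Lemma 5, and mark P as processed
    for each S ∈ L(A,P) with S ∩ P = ∅ and |A| + |P| + |S| ≤ k do
        C ← C ∪ { P ∪ S }
return C, with the estimates and the lists
```

There are at least $n-|A|$ clusters, so we cannot branch on all of them. Algorithm 2 keeps only the best cluster of each size. Either this cluster can replace a part of an optimal solution at little loss, or its list contains a part of that solution.

**Algorithm 2** Boost Selection.

```
procedure Search(A)
    if |A| = k then record A and return
    Generate the clusters of A by Algorithm 1
    for each size j that occurs among the clusters do
        P_j ← a cluster of size j with the largest F̂(P | A)
        Search(A ∪ P_j)
        for each S ∈ L(A,P_j) with |A| + |S| ≤ k do
            Search(A ∪ S)

Search(∅)
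Estimate F(B) within σ for every recorded set B
return the recorded set with the largest estimate
```

We call $A'$ a *child* of $A$ if Search$(A)$ directly calls Search$(A')$. Let $\operatorname{opt}(A)=\max\{F(B):A\subseteq B,\ |B|\le k\}$, and put
$$\kappa=\eta\bigl(\Delta^*/|R|+3\sigma\bigr).$$

**Lemma 6.** *Suppose that $|A|<k$ and that all calls to Lemma 5 made for $A$ succeed. Then some child $A'$ of $A$ satisfies*
$$\operatorname{opt}(A')\ge\operatorname{opt}(A)-2\kappa-2\sigma.$$

**Proof.** Every cluster $P$ has $|A\cup P|\le k$, so $F(P\mid A)\le\Delta^*/|R|$ by monotonicity. The error in property 3 of Lemma 5 is therefore at most $\kappa$.

Choose $B\supseteq A$ with $|B|=k$ and $F(B)=\operatorname{opt}(A)$. Let $P$ be maximal among the clusters contained in $B\setminus A$. It exists because singletons are clusters. Put $D=B\setminus(A\cup P)$ and $j=|P|$.

No member $S$ of $\mathcal L(A,P)$ is a subset of $D$, since $P\cup S$ would then be a larger cluster in $B\setminus A$. Hence
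$$F(B)=F(A\cup D)+F(P\mid A\cup D)\le F(A\cup D)+F(P\mid A)+\kappa. \tag{8}$$
By the choice of $P_j$, we have $F(P_j\mid A)\ge F(P\mid A)-2\sigma$. There are two cases.

*Case 1: some $S\in\mathcal L(A,P_j)$ is a subset of $D$.* Then $A\cup S$ is a child of $A$ contained in $B$, so $\operatorname{opt}(A\cup S)=\operatorname{opt}(A)$.

*Case 2: no member of $\mathcal L(A,P_j)$ is a subset of $D$.* Property 3 and (8) give
$$F(A\cup P_j\cup D)\ge F(A\cup D)+F(P_j\mid A)-\kappa\ge F(B)-2\kappa-2\sigma.$$
The set $A\cup P_j\cup D$ has at most $k$ nodes and contains the child $A\cup P_j$. This child satisfies the claim. □

**Theorem 3.** *Let $\beta\ge2$ be an integer with $p_{uv}\le p'_{uv}\le\beta p_{uv}$ on every edge, and let $\varepsilon,\tau\in(0,1]$. With probability at least $2/3$, Algorithm 2 returns a set $B$ of $k$ nodes with*
$$\Delta(B)\ge(1-\varepsilon)\Delta^*-\tau.$$
*It can be run in time $(\beta k/\varepsilon)^{O(k)}\operatorname{poly}(N,1/\tau)$, where the degree of the polynomial is an absolute constant.*

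**Proof.** Suppose first that all estimates and lists are correct.

*Quality.* Every child is strictly larger than its parent. Starting from $\emptyset$ and applying Lemma 6 at most $k$ times, we reach a recorded set of value at least $\operatorname{opt}(\emptyset)-2k(\kappa+\sigma)$. The final comparison loses at most $2\sigma$. The total loss in $F$ is at most
$$\varepsilon\frac{\Delta^*}{|R|}+(3\varepsilon+2k+2)\sigma\le\frac{\varepsilon\Delta^*+\tau}{|R|}.$$

*Number of calls.* An integer $j\ge0$ can be written as an ordered sum of positive integers in at most $2^j$ ways. By property 2 of Lemma 5, a set $A$ therefore has at most $n\sum_{j<k}(2M)^j\le n(2M)^k$ clusters.

At most $1+kM^d\le(2kM)^d$ of the recursive calls made by Search$(A)$ add exactly $d$ nodes. The search tree thus has at most $\sum_{j\le k}(4kM)^j\le2(4kM)^k$ vertices. Both the number of calls to Lemma 5 and the number of recorded sets are at most
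$$J=2n(8kM^2)^k.$$
Since $\Lambda^{2k}\le(2k)!\,e^{\Lambda}\le(2k)^{2k}/\sigma$, the definitions in (6) give $J\le(\beta k/\varepsilon)^{O(k)}n/\sigma$. Multiplying by the cost of one call gives the stated time.

*Success probability.* Use fresh randomness and failure probability $\psi=1/(6J)$ for each call and each final estimate. Stop with an arbitrary set of $k$ nodes if the time bound is exceeded. The above counts hold until the first failure, so the probability of any failure is at most $2J\psi=1/3$. □

## 5. Boost rules and seed selection

### 5.1. Classification of boost rules

A rule of exponent 1 may have an unbounded ratio $\varphi(p)/p$. However, this ratio grows slowly enough on the edges that matter.

**Theorem 4.** *Let $\varphi$ be a boost rule whose exponent $\gamma$ exists, and consider BRCM on networks that follow $\varphi$.*

*(a) If $\gamma=1$, there is a $(1-\varepsilon)$-approximation scheme with running time $g_\varphi(k)\,\varepsilon^{-O(k)}\operatorname{poly}(N,1/\tau)$, for some function $g_\varphi$.*

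*(b) If $\gamma<1$ and H1 holds, there is no fixed-parameter $\rho$-approximation algorithm for any constant $\rho>0$.*

**Proof.** Part (b) is Theorem 1. For (a), we may assume $m\ge1$. Delete every edge with $p'\le s$, where $s=\tau/(4m|R|)$. By a union bound, each value $f(B)$ decreases by at most $\tau/4$. Hence each gain changes by at most $\tau/4$, and it suffices to apply Theorem 3 to the remaining network with additive error $\tau/2$.

Put $\theta=1/(2k)$. Since $\gamma=1$, there is a constant $C_k\ge1$, depending only on $\varphi$ and $k$, such that $\varphi(p)\le C_kp^{1-\theta}$ for all $p$. Every remaining edge then satisfies
$$\frac{p'}{p}\le C_k^{1/(1-\theta)}(p')^{-\theta/(1-\theta)}\le C_k^2s^{-1/k}.$$
The algorithm takes the least admissible integer $\beta\ge2$, which it reads from the input. Then $\beta^k\le(2C_k^2)^k/s$. Substituting this in Theorem 3 proves (a). □

Part (a) covers $1-(1-p)^c$, $\min\{1,cp\}$ and the odds rule $cp/(1+(c-1)p)$, for every fixed integer $c\ge1$. It also covers $\min\{1,p\lceil\log_2(2/p)\rceil\}$. Part (b) covers $\min\{1,p+c\}$ for every rational $c>0$, and rules as mild as $p^{0.99}$ rounded up to a power of two.

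For the doubling rule we may take $\beta=2$. Theorems 3 and 2(a) then locate the budget at which polynomial-time approximation ends, up to a factor $(\log n)^{o(1)}$.

**Corollary 1.** *Under the doubling rule, for every fixed $\varepsilon\in(0,1)$, BRCM has a polynomial-time $(1-\varepsilon)$-approximation algorithm when $k=O(\log n/\log\log n)$. If H2 holds, then for every $\delta>0$ it has no polynomial-time approximation algorithm of constant ratio for $k\le(\log_2n)^{1+\delta}$.*

### 5.2. Comparison with seed selection

The SS problem of [1] chooses $k$ seeds and no boosts. It contains Max $k$-Coverage by the standard reduction [2]. Join each set to its elements with probability 1, and let $R$ be the set of elements. Seeding an element is no better than seeding a set that contains it. This network follows every boost rule.

By the known hardness of Max $k$-Coverage [7,8], PIH and H1 exclude a fixed-parameter $(1-1/e+\varepsilon)$-approximation for SS. Under these hypotheses and for a rule of exponent 1, the non-submodular boosting problem thus has strictly better fixed-parameter approximations than the submodular seeding problem. The difference appears in Lemma 3. A boost can be imitated by a coin of probability $1/\beta$, whereas a seed may activate a node that would otherwise never be active.

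## 6. Conclusion

For boost rules that have an exponent, and assuming H1, this exponent determines whether BRCM has a fixed-parameter approximation scheme or no constant-ratio fixed-parameter approximation at all. The rule used in the experiments of [1] lies on the tractable side. The scheme is a theoretical one, and its running time is prohibitive for budgets in the hundreds.

Three questions remain. First, we do not know whether $k^{O(k)}$ can be replaced by $2^{O(k)}$ for fixed $\beta$ and $\varepsilon$, which would extend Corollary 1 to $k=O(\log n)$. Second, the running time is polynomial in $1/\tau$, so the scheme does not efficiently approximate exponentially small gains. Third, rules without an exponent are not classified.

## Appendix A. Proof of Theorem 2

Let $H$ be a graph with independence number $\alpha$, and let $d\ge2$ bound its degrees. Attach pendant vertices until every original vertex has degree $d$, and call the resulting graph $H'$.

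We build a stage with one node for each vertex of $H'$ and with terminal set $U=E(H')$. Join the entry to every vertex node with probability $1/2$, which a boost raises to $3/4$. Join each vertex node to its incident edges with probability 1. Only boosts on vertex nodes have an effect.

A terminal with $j$ boosted endpoints stays inactive with probability $2^{-2-j}$. If $B\subseteq V(H')$ spans $e(B)$ edges, it follows that
$$|U|\operatorname{cov}(B)-\frac{3|U|}4=\frac18\sum_{v\in B}\deg(v)-\frac{e(B)}{16}. \tag{9}$$
An independent set of $\ell$ original vertices makes (9) equal to $d\ell/8$. In general, let $B_0=B\cap V(H)$. Deleting one endpoint of each edge inside $B_0$ leaves an independent set, so $e(B)\ge|B_0|-\alpha$. Since $d\ge2$, the value in (9) is at most
$$\frac{d|B_0|}8+\frac{|B\setminus B_0|}8-\frac{|B_0|-\alpha}{16}\le\frac{(2d-1)|B|+\alpha}{16}. \tag{10}$$
The last bound remains valid when $B$ also contains other nodes of the stage.

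**Part (a).** We use the following consequence of Dinur's nearly linear PCP theorem [20] and the linear-size reductions of Papadimitriou and Yannakakis [21]. There are constants $d\ge2$ and $\zeta\in(0,1)$, and a polynomial-time algorithm that maps a 3CNF formula of size $s$ to an integer $\ell\le s(\log s)^{O(1)}$ and a graph $H$. The graph has maximum degree at most $d$ and between $\ell$ and $3\ell$ vertices. If the formula is satisfiable then $\alpha\ge\ell$, and otherwise $\alpha\le(1-\zeta)\ell$.

For this graph, $d\ell/2\le|U|\le3d\ell$. Taking $\zeta$ rational, put
$$a=\frac34+\frac{d\ell}{8|U|}\le1,\qquad \xi=\frac{\zeta}{48d},\qquad b=\frac{2d-1}{16|U|}.$$
If the formula is satisfiable, the stage is good. Otherwise (10) gives
$$\operatorname{cov}(B)\le a-\frac{\zeta\ell}{16|U|}+b(|B|-\ell),$$
so the stage is bad.

Apply Lemma 1 with $\Gamma=2$. Both $\lambda$ and $1/z$ are bounded by constants. The instance has size polynomial in $s$ and budget $k\le s(\log s)^{O(1)}$. If necessary, add isolated nodes until $n\ge2^{k^{1/(1+\delta)}}$, so that $k\le(\log_2n)^{1+\delta}$. A polynomial-time $\rho$-approximation algorithm now decides the formula in time $2^{O(k^{1/(1+\delta)})}\operatorname{poly}(s)$. This contradicts H2.

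**Part (b).** Let $(H,\ell)$ be any instance of Independent Set, which is Clique in the complement graph. Use the stage itself, with the entry as the seed, $R=U$ and $k=\ell$. The gain is given exactly by (9). If $\alpha\ge\ell$, then $\Delta^*\ge d\ell/8$. Otherwise (10) gives $\Delta^*\le d\ell/8-1/16$.

Run the scheme with $\varepsilon=1/(8d\ell)$ and $\tau=1/64$. In the first case, a successful run returns a gain of at least $d\ell/8-1/32$. It therefore distinguishes the two cases in time $g(\ell)\operatorname{poly}(|V(H)|)$, contradicting H1. □

## Appendix B. The list in Lemma 5

We adapt the prefix search of [15,16] to biased coins and a sampled function. Number the nodes $1,\dots,n$, write $[i]=\{1,\dots,i\}$, and put $t=t_k$ and $\omega=t^2\beta^{-k}$. Split $x$ as $(y,z)$, where $y$ consists of the first $i$ coordinates. For $S\subseteq[i]$ with $|S|\le k$, define
$$W_i(S)=\mathbb E_z\Bigl[\bigl(\mathbb E_y[Y(y,z)Z_S(y)]\bigr)^2\Bigr].$$

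**Claim 1.** *For each $i$, $\sum_{S\subseteq[i],\,|S|\le k}W_i(S)\le\beta^k$. If $S\subseteq V$, $|S|\le k$ and $|c(S)|\ge t$, then $W_i(S\cap[i])\ge\omega$ for every $i$.*

**Proof.** The functions $Z_S$ are orthogonal, with squared norms $(\beta-1)^{|S|}\le\beta^k$. Since $|Y|\le1$, Bessel's inequality for each fixed $z$ gives the first statement. For the second, the Cauchy–Schwarz inequality gives
$$c(S)^2=\Bigl(\mathbb E_z\bigl[Z_{S\setminus[i]}\,\mathbb E_y[YZ_{S\cap[i]}]\bigr]\Bigr)^2\le\beta^kW_i(S\cap[i]). \qquad\square$$

If $y'$ is an independent copy of $y$, then
$$W_i(S)=\mathbb E\bigl[Y(y,z)Y(y',z)Z_S(y)Z_S(y')\bigr].$$
By Lemma 3, each value of $Y$ has an unbiased sample in $[-1,1]$. Independent samples for the two factors give an unbiased sample of $W_i(S)$ of absolute value at most $\beta^{2k}$. By Hoeffding's inequality, $O(\beta^{4k}\omega^{-2}\log(1/\psi'))$ such samples estimate $W_i(S)$ within $\omega/4$, with failure probability at most $\psi'$.

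Start with $\mathcal K_0=\{\emptyset\}$. At step $i$, the candidates are the sets $S$ and $S\cup\{i\}$ of size at most $k$, for $S\in\mathcal K_{i-1}$. Let $\mathcal K_i$ consist of the candidates whose estimated $W_i$ is at least $3\omega/4$.

Suppose that all estimates are correct. Every member of $\mathcal K_i$ has $W_i\ge\omega/2$, so Claim 1 gives $|\mathcal K_i|\le2\beta^k/\omega$. Claim 1 also shows that $\mathcal K_n$ contains every $S$ with $|S|\le k$ and $|c(S)|\ge t$.

Finally, estimate $c(S)$ within $t/4$ for each nonempty $S\in\mathcal K_n$ disjoint from $A$. Keep $S$ if the absolute value of its estimate is at least $3t_{|S|}/4$. Since $t\le t_{|S|}$, every set with $|c(S)|\ge t_{|S|}$ is kept, and every kept set has $|c(S)|\ge t_{|S|}/2$.

There are $O(n\beta^k/\omega)$ estimates. Choose $\psi'$ so that their total failure probability is at most $\psi/2$, and stop if a size or time bound is exceeded. Since $1/t\le(2k)^k/(\eta\sigma)$, the running time is as stated in Lemma 5. □
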